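# Coupled Dueling Posterior Sampling: Near-Minimax Regret for Preference-Based Reinforcement Learning under General Link Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

In preference-based reinforcement learning, a link function turns the utility gap between two trajectories into a preference probability. Existing regret bounds typically require this link to be known, and they degrade with its flatness, often exponentially in the reward scale. We show that these costs can be avoided by drawing the two dueling policies from their most informative coupling, instead of independently.

Suppose utilities are linear in $d$ features. With known deterministic dynamics, coupled dueling posterior sampling has Bayesian regret $\tilde O(d\sqrt N)$ after $N$ comparisons, under every prior. The link may be unknown, may change between comparisons, and may come from any random utility model with bounded noise density. With unknown stochastic dynamics and any known concave link, a prior-free variant has regret $\tilde O(d^{1+\alpha}\sqrt N+S\sqrt{AhN})$ for every $\alpha>0$.

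Regret is measured in win probability, and the link enters only through the logarithm of its Lipschitz constant. An $\Omega(d\sqrt N)$ lower bound shows that the exponents of $d$ and $N$ cannot be improved. Independent posterior draws can incur regret $\Omega(N^{2/3})$.

## 1 INTRODUCTION

A person who cannot score a robot's motion or a language model's answer can usually say which of two attempts was better. Preference-based reinforcement learning (PBRL) learns from such comparisons. Its standard model assigns a utility to each trajectory and passes the gap between two utilities through a *link function*.

Novoseller et al. (2020) gave the first regret guarantee in this model. Their algorithm, Dueling Posterior Sampling (DPS), compares the optimal policies of two independent posterior draws. Their analysis is asymptotic and covers only the linear link. They asked for finite-time guarantees, for an understanding of the information ratio under general links, and for an account of the cost of learning the dynamics.

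Finite-time bounds have since been proved, but the link remains an obstacle. The usual analysis inverts the link to estimate utilities. It therefore needs to know the link, and it pays a factor $\kappa$, the reciprocal of the link's smallest slope. For the Bradley–Terry link, $\kappa$ is exponential in the reward range. For a user who never errs, it is infinite. These guarantees thus weaken as the user becomes more reliable.

This paper obtains nearly optimal regret without inverting the link. We keep the distribution of each dueling policy and change how the two are paired. We prove three results.

- With known deterministic dynamics, which include contextual dueling bandits and text generation, the minimax regret is $\tilde\Theta(d\sqrt N)$. This holds even for an unknown, time-varying link (Theorem 1).
- With unknown stochastic dynamics, the regret is $\tilde O(d^{1+\alpha}\sqrt N)$ plus an additive cost for the transitions. This holds for every known concave link (Theorem 2).
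- The main ingredients are necessary. Independent draws can be polynomially worse, some condition on the link is required, and regret in expected utility admits no such bound under stochastic dynamics (Theorem 3).

Both upper bounds follow from one inequality. It says that the best coupling has information ratio nearly linear in $d$, however steep or flat the link is.

## 2 RELATED WORK

**Posterior sampling.** Russo and Van Roy (2016) introduced the information ratio, and Dong and Van Roy (2018) combined it with a rounded parameter, as we do. With absolute feedback, steep logistic links can make learning exponentially hard (Dong et al., 2019). Independent posterior duels originate in Self-Sparring (Sui et al., 2017).

Our first algorithm is a form of information-directed sampling (Russo and Van Roy, 2018) with fixed marginals. Our second follows the estimation-to-decisions principle (Foster et al., 2021). It also follows Saha and Krishnamurthy (2022), who use joint distributions over pairs and whose regret notion we adopt. Their bounds are polynomial in the number of arms, which here is at least exponential in the horizon.

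**Preference-based learning.** For finitely many arms, Yue et al. (2012) need only transitivity and a triangle inequality. With linear utilities and a known link, Saha (2021) and Li et al. (2024) obtain regret $\tilde O(\kappa d\sqrt N)$. For the Bradley–Terry link, recent bounds move $\kappa$ to an additive term (Di et al., 2025; Zhang et al., 2026; Ben Yahmed et al., 2026). The last of these is $\tilde O(d\sqrt N+\kappa d^3)$. Chen et al. (2025) obtain sample complexity polynomial in the reward range for one-step Bradley–Terry problems.

With stochastic dynamics, existing bounds depend on $\kappa$ or on the eluder dimension of the preference class (Chen et al., 2022; Saha et al., 2023; Wang et al., 2023; Wu and Sun, 2024). Unknown links have been studied in policy optimization (Zhang and Ying, 2025) and in learning from a given data set (Kallus, 2025). We know of no earlier $\sqrt N$ bound, polynomial in $d$, that covers the link class of either of our theorems.

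**Tools.** Kane et al. (2017) showed that a sorted sample lets one infer the position of new points from increments between neighbors. Our main lemma develops this idea for noisy comparisons between random trajectories. It also borrows three devices:

- the elliptical potential argument (Abbasi-Yadkori et al., 2011);
- quicksort with an intransitive comparator (Ailon and Mohri, 2008);
- random thinning to remove large residuals, as in sensitivity bounds for robust regression (Musco et al., 2022).

## 3 PROBLEM STATEMENT

**Preliminaries.** The environment is a Markov decision process with $S$ states, $A$ actions, horizon $h$ and transition kernel $p$. Policies may depend on the history of the episode. In iteration $n\le N$, a start state $s_n$ is revealed. The agent chooses a distribution $Q_n$ over pairs of policies, draws a pair, and rolls out the two policies independently. It observes both trajectories and a label $y_n\in\{\pm\frac12\}$, which is positive if the first is preferred. A random initial state can be modeled by one extra step.

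**Assumption 1.** A trajectory $\tau$ has known features $x(\tau)\in\mathbb R^d$ and utility $r^\top x(\tau)$, where $r$ is unknown and $\|x(\tau)\|_2,\|r\|_2\le1$.

We identify trajectories with their features. Normalized visit counts give the model of Novoseller et al., with $d=SA$. The reward scale is absorbed into the link.

**Assumption 2.** Given the past and the trajectories $x_{n1},x_{n2}$, the label has mean $g_n(r^\top(x_{n1}-x_{n2}))$. Each link $g_n:\mathbb R\to[-\frac12,\frac12]$ is *admissible*: it is odd, nondecreasing and $L$-Lipschitz for a known $L\ge1$, and it satisfies
$$g(a+t)-g(a)\le4g(t)\qquad\text{for all }a\in\mathbb R,\ t\ge0.\tag{1}$$
The sequence $(s_n,g_n)$ is fixed in advance.

Condition (1) says that the link is steepest near the origin, up to a constant. It holds whenever the user adds i.i.d. noise to the two utilities and picks the larger (Lemma 1). It also holds for *concave links*, by which we mean links concave on $[0,\infty)$. These include the Bradley–Terry, Thurstone and clipped linear links. The last covers noiseless preferences whose nonzero utility gaps are at least $1/L$.

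**Learning problem.** Let $\bar\pi_n$ be the average of the two marginals of $Q_n$. Regret is the margin by which a best response beats the agent:
$$\mathrm{Reg}(N)=\sum_{n=1}^N\max_\pi\ \mathbb E_{x\sim\pi,\;x'\sim\bar\pi_n}\,g_n\big(r^\top(x-x')\big).$$
Each term is nonnegative, and it vanishes exactly when $\bar\pi_n$ is a von Neumann winner (Dudík et al., 2015). With deterministic dynamics, this is the usual dueling bandit regret. With a linear link, it is proportional to the regret of Novoseller et al.

**Additional notation.** Let $\Lambda=\log(8NL)$. We write $X\lesssim Y$ if $X\le\Lambda^CY$, where $C$ is an absolute constant, or depends only on $\alpha$ when $\alpha$ is present. We assume $d\le N$, since otherwise our upper bounds are trivial. We write $t_+=\max\{t,0\}$, and $\mathrm{clip}(t)$ for the projection of $t$ onto $[-1,1]$. A *coupling of $\nu$* is a distribution on pairs whose two marginals both equal $\nu$.

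## 4 ALGORITHM

First suppose that the dynamics are known and deterministic. Place any joint prior on $r$ and $(s_n,g_n)_{n\le N}$. Let $\tilde r$ be the point nearest to $r$ in a minimal $1/(4LN)$-net of the unit ball.

> **Algorithm 1: Coupled DPS.** In iteration $n$:
> 1. Observe $s_n$ and form the posterior law of the optimal trajectory.
> 2. Among the couplings of this law, let $Q_n$ maximize the posterior mutual information $I_n=I(\tilde r;y_n\mid x_{n1},x_{n2})$.
> 3. Draw a pair from $Q_n$, observe $y_n$ and update the posterior.

Each trajectory is still an exact posterior sample, and DPS corresponds to the product coupling. Step 2 is a linear program in $Q_n$.

### 4.1 STOCHASTIC AND UNKNOWN DYNAMICS

With stochastic dynamics, the best policy depends on its opponent, so we replace the posterior by an equilibrium. Let the link $g$ be known, and put $G_\theta(x,x')=g(\theta^\top(x-x'))$. Let $\Theta$ be the net above and $\iota=\log(4S^2AhN^2)$.

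> **Algorithm 2: Equilibrium coupled sampling.** In iteration $n$:
> 1. Let $\hat G_n$ be the average of $G_\theta$ over $\theta\in\Theta$, with weights proportional to $\exp\big(-\frac12\sum_{i<n}(G_\theta(x_{i1},x_{i2})-y_i)^2\big)$.
> 2. If $(s,a)$ has been visited $k$ times, with empirical kernel $\hat p$, set $\underline p(s'|s,a)=\big(\sqrt{\hat p(s'|s,a)}-\sqrt{\iota/k}\big)_+^2$. Use $0$ if $k=0$, and $\underline p=p$ if $p$ is known. Let $\underline P_\pi$ be the resulting sub-probability law of the trajectory from $s_n$, and let $\mathrm{miss}(\pi)$ be its missing mass.
> 3. A *member* is a pair $c=(\theta_c,\pi_c)$ with $\theta_c\in\Theta$ and $\pi_c$ deterministic. For a law $\nu$ on members and a law $Q$ on pairs of members, define
> $$\mathrm{err}_Q(\theta)=\mathbb E_{(a,b)\sim Q}\iint(G_\theta-\hat G_n)^2\,d\underline P_{\pi_a}d\underline P_{\pi_b},$$
> $$\mathrm{score}(\theta,\pi)=\mathbb E_{a\sim\nu}\iint G_\theta\,d\underline P_\pi\,d\underline P_{\pi_a}+\mathrm{miss}(\pi)-\sqrt N\,\mathrm{err}_Q(\theta).$$
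> Find $(\nu,Q)$ such that $\nu$ is supported on members of highest score and $Q$ maximizes $\mathbb E_{c\sim\nu}\mathrm{err}_Q(\theta_c)$ over the couplings of $\nu$.
> 4. Draw two members from $Q$ and duel their policies.

Appendix A.6 shows that such a pair $(\nu,Q)$ exists.

## 5 THEORETICAL RESULTS

The analysis has three parts: a bound on the information ratio, its conversion into regret bounds, and lower bounds. Full proofs are in the appendices.

**Bounding the information ratio.** A *population* is a law $\nu$ on finitely many members $c$. Each member has a finitely supported measure $P_c$ of mass at most one on the unit ball. Suppose each also has a preference function $G_c(x,x')=g_c(\theta_c^\top(x-x'))$, with $\|\theta_c\|\le1$ and $g_c$ admissible. Define
$$\mathrm{Adv}=\mathbb E_{c,a\sim\nu}\iint G_c\,dP_c\,dP_a,\qquad \epsilon^2=\max_Q\ \mathbb E_{(a,b)\sim Q}\iint\mathrm{Var}_{c\sim\nu}(G_c)\,dP_a\,dP_b,$$
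where $c$ and $a$ are independent and $Q$ ranges over the couplings of $\nu$. Thus $\mathrm{Adv}$ is the margin by which a member expects to beat the population, and $\epsilon$ is the largest disagreement that a pairing can expose.

**Proposition 1.**

(a) If each $P_c$ is a unit mass at a point $x_c$, and $\theta_c^\top x_c\ge\theta_c^\top x_a$ for all members $c,a$, then $\mathrm{Adv}\lesssim\sqrt d\,(\epsilon+1/N)$.

(b) If all members share one concave link, then $\mathrm{Adv}\lesssim d^{1/2+\alpha}(\epsilon+1/N)$ for every $\alpha>0$ and arbitrary $P_c$.

*Proof sketch.* Sort the trajectories by quicksort, using the average preference. Each level of the sorting tree defines a coupling. If no coupling exposes disagreement, then a typical member's utility is almost monotone along a sorted sample of about $d$ points. Linearity then prevents the member from ranking its own trajectory far above its sorted position.

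With random trajectories, a policy reaches a given tree node only with some probability $\rho$, so disagreement there is harder to expose. This is offset by thinning the tree until the utility varies by a relative amount of about $\rho$ on each surviving node.

**Regret bounds.**

**Theorem 1.** Let the dynamics be known and deterministic. Under every prior, Algorithm 1 satisfies
$$\mathbb E\,\mathrm{Reg}(N)\le\Lambda^C\,d\sqrt N$$
for an absolute constant $C$. Moreover, there is an algorithm that satisfies the same bound for every fixed $r$ and every sequence of start states and admissible links. It needs no knowledge of the links beyond $L$.

**Theorem 2.** Let $g_n=g$ be a known concave link, and let the dynamics be unknown. For every $r$, $p$ and $\alpha>0$, Algorithm 2 satisfies
$$\mathbb E\,\mathrm{Reg}(N)\le\Lambda^{C_\alpha}\,d^{1+\alpha}\sqrt N+C\,S\sqrt{AhN\iota}.$$
The second term is absent if $p$ is known.

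**Lower bounds.** Let $g_{\rm BT}(t)=(1+e^{-4Lt})^{-1}-\frac12$.

**Theorem 3.**

(a) Let $L\ge1$ and $N\ge d^2$. With known link $g_{\rm BT}$ and known deterministic dynamics, every algorithm has worst-case expected regret at least $d\sqrt N/64$.

(b) For infinitely many $N$, there is a prior under which DPS has Bayesian regret at least $N^{2/3}/256$. The instance has $d=5$, known deterministic dynamics, varying start states, and a known concave link with $L=N^{O(1)}$.

(c) Without condition (1), the worst-case expected regret is at least $N/4$ for $N\le e^{d/32}/8$, even for a known link with $L=2$.

(d) With known link $g_{\rm BT}$, known stochastic dynamics and $d=2$, the worst-case regret in *expected utility* is at least $N/12$ for $N\le e^{4L/3}/2$.

Part (a) is the standard hypercube argument, and its rate is known (Li et al., 2024). Part (d) quantifies an observation of Wang et al. (2023).

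**Discussion.** For the Bradley–Terry link with reward range $R$, our bounds depend on $\log R$, whereas $\kappa=e^{\Theta(R)}$. Theorems 2 and 3(d) together locate the exponential cost. It is unavoidable for maximizing expected utility under stochastic dynamics, and it is absent for finding a policy that no other policy beats. With deterministic dynamics and a fixed concave link, the two goals agree, and utility regret is at most $2\,\mathrm{Reg}(N)/g(2)$.

The results have limits. They are statistical, and we do not claim computational efficiency. The prior-free algorithm of Theorem 1 comes from the minimax theorem. The powers of $\Lambda$ and the transition term are not optimized. Optimality refers to general features, and special features such as visit counts may allow better rates.

## 6 CONCLUSION

When the two policies in a duel are paired well, a saturating link costs little more than a linear one. With deterministic dynamics, the link need not even be known. Three questions remain open: removing the factor $d^\alpha$, finding the optimal rate for an unknown link with stochastic dynamics, and computing good couplings efficiently.

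# APPENDICES

## A DERIVATION OF THE REGRET BOUNDS

### A.1 LINKS AND POPULATIONS

**Lemma 1.** Concave links satisfy (1), and so do links generated by i.i.d. noise with a density. Mixtures of admissible links are admissible. If $g$ is admissible and $g(s)=\eta>0$, then
$$\min\{1,t_+/s\}\le8\,g(t)_+/\eta\qquad\text{for all }t.\tag{2}$$

*Proof.* A concave link is subadditive on $[0,\infty)$. Splitting $[a,a+t]$ at zero gives $g(a+t)-g(a)\le2g(t)$.

For i.i.d. noise $\xi,\xi'$, we use an argument in the spirit of Alon and Yuster (1995). Let $p_k$ and $p'_k$ be the probabilities that $\xi$ and $\xi'-a$ lie in $[kt,(k+1)t)$. Both $\sum p_k^2$ and $\sum p_k'^2$ are at most $\mathbb P(|\xi-\xi'|<t)=2g(t)$. By Cauchy–Schwarz,
$$g(a+t)-g(a)=\mathbb P(a\le\xi'-\xi<a+t)\le\sum_kp_k(p_k'+p_{k+1}')\le4g(t).$$

All conditions of Assumption 2 are preserved by averaging. Finally, for $0<t\le s$, iterating (1) gives $g(s)\le4\lceil s/t\rceil g(t)\le8(s/t)g(t)$. This proves (2), which is immediate for other $t$. ∎

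Attach to each member an independent label with an atomless law. Labels only break ties, and they change neither $\mathrm{Adv}$ nor $\epsilon$.

A *marked point* is a pair $u=(c_u,x_u)$. Marked points carry the measure $\mu(dc,dx)=\nu(dc)P_c(dx)$. For a set $W$ of marked points, write $P_c(W)=P_c\{x:(c,x)\in W\}$. For functions $e_c(x,x')$, put
$$\|e\|_*^2=\sup_Q\ \mathbb E_{c\sim\nu}\,\mathbb E_{(a,b)\sim Q}\iint e_c^2\,dP_a\,dP_b,$$
with the supremum over the couplings of $\nu$. The supremum is unchanged if $Q$ ranges over measures whose marginals are at most $\nu$, because each of these extends to a coupling.

*Conditioning on $W$* means replacing $\nu(dc)$ by $P_c(W)\nu(dc)/\mu(W)$ and $P_c$ by $P_c(\cdot\mid W)$. The new law of $c$ is at most $\nu/\mu(W)$, and the new measure on marked points is $\mu(\cdot\mid W)$.

**Lemma 2.** If $\mu(W)\ge1/N$, there is $W'\subseteq W$ with $\mu(W)\lesssim\mu(W')$ such that conditioning on $W'$ multiplies $\|e\|_*$ by at most $2/\mu(W')$. If all $P_c$ are unit point masses, one can take $W'=W$.

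*Proof.* Members with $P_c(W)<1/(2N)$ carry at most half of $\mu(W)$. Split the others into $O(\Lambda)$ classes of the form $\sigma\le P_c(W)<2\sigma$. Let $W'$ be the part of $W$ in the heaviest class, and let $\Delta=\mu(W')$.

After conditioning, $\nu'\le(2\sigma/\Delta)\nu$ and $P_c'\le P_c/\sigma$. If $Q'$ is a coupling of $\nu'$, then $(\Delta/2\sigma)Q'$ has marginals at most $\nu$. So $\|e\|_*^2$ grows by a factor of at most $(2\sigma/\Delta)^2\sigma^{-2}=4/\Delta^2$. ∎

### A.2 THE MAIN LEMMA

The next lemma says that a member's function can rarely be nonpositive at the member's own point while being positive, and nearly sorted, at the points of other members.

**Lemma 3.** Let $1/N\le\eta\le1$ and $B=3NL$. Give each member an affine function $\phi_c$ with $|\phi_c|\le B$ on the unit ball, and a symmetric function $e_c\ge0$. Let $\Psi(x,x')$ be antisymmetric. Assume one of the following.

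- **(I)** Every $P_c$ is a unit point mass, and $\min\{1,(\phi_c(x)-\phi_c(x'))_+\}\le e_c(x,x')$ whenever $\Psi(x,x')\le0$.
- **(II)** $e_c(x,x')=|\mathrm{clip}(\phi_c(x)-\phi_c(x'))-\Psi(x,x')|$.

Let $W$ be a set of marked points $(c,x)$, all satisfying $\phi_c(x)\le0$. Put
$$o_c(x)=\min\{1,(\eta-\phi_c(x))_+\},\qquad\epsilon_0^2=\mathbb E_{c\sim\nu}\int_Wo_c(x_v)^2\,d\mu(v).$$
Then
$$\eta\,\mu(W)\lesssim d^{1/2+\alpha}(\|e\|_*+\epsilon_0)+1/N,$$
with $\alpha=0$ in case (I) and any $\alpha>0$ in case (II).

*Proof.* We may assume $\mu(W)\ge1/N$. Condition on the set $W'$ of Lemma 2. Now $\mu$ and all $P_c$ are probability measures, and $\phi_c(x)\le0$ at every marked point. Let $\delta$ be the value of $\|e\|_*+\epsilon_0$ in the conditioned population. In terms of the original quantities, $\delta\lesssim(\|e\|_*+\epsilon_0)/\mu(W)$. It therefore suffices to prove $\eta\lesssim d^{1/2+\alpha}\delta$.

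Take $K=1$ in case (I) and $K=\lceil4/\alpha\rceil$ in case (II). For a large absolute constant $C_0$, let $H$ be the least positive integer with $(3/2)^H\ge C_0d\Lambda^2(H+1)^{2K+3}$. Set
$$\bar H=H+1,\qquad q=\tfrac12\bar H^{-K-1},\qquad b=\begin{cases}1&\text{in case (I)},\\12\max\{H,2^{H/K}\}&\text{in case (II)}.\end{cases}$$
Then $H\lesssim1$, $1/q\lesssim1$, $2^H\lesssim d^2$ and $b^2\lesssim d^\alpha$.

**Step 1: a sorting tree.** The nodes are sets of marked points. The root, at level $0$, is the whole space and has weight $1$. For each node $R$ at a level $\ell<H$, draw a pivot $p\sim\mu(\cdot\mid R)$ and form two sides.

- In case (I), $v$ is on the lower side if $\Psi(x_v,x_p)<0$ and on the upper side if $\Psi(x_v,x_p)>0$. Ties are decided by comparing labels.
- In case (II), $v$ is on the lower side if $\Psi(x_v,x_p)<-\frac12$ and on the upper side if $\Psi(x_v,x_p)>\frac12$. The other points *stop* at level $\ell$.

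Split each side $Z$ into children according to the value of $P_c(Z)$, rounded up to a power of $1/b$. This rounded value is the child's weight. Points that reach level $H$ stop there. Every member present in a node $R$ of weight $\rho_R$ satisfies
$$\rho_R/b\le P_c(R)\le\rho_R.\tag{3}$$

Write $R_\ell(v)$, $\rho_\ell(v)$ and $p_\ell(v)$ for the level-$\ell$ node of $v$, its weight and its pivot. Define
$$e_{c,\ell}(v)=e_c(x_v,x_{p_\ell(v)}),\qquad\xi_{c,\ell}(v)=o_c(x_v)+\sum_{j<\ell}\rho_j(v)e_{c,j}(v),$$
$$F_c(v)=o_c(x_v)+\sum_\ell\big[\rho_\ell(v)e_{c,\ell}(v)+\xi_{c,\ell}(p_\ell(v))\big].$$
The last sum runs over the levels $\ell<H$ at which $v$ lies in a node.

Fix the nodes at level $\ell$. The measure $Q(da,da')=\sum_RP_a(R)P_{a'}(R)\,\nu(da)\nu(da')/\mu(R)$ has marginals at most $\nu$. By (3),
$$\mathbb E_c\sum_R\frac{\rho_R^2}{\mu(R)}\iint_{R\times R}e_c^2\,d\mu\,d\mu\le b^2\delta^2.$$
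So $\rho_\ell e_{c,\ell}$ has $L^2$ norm at most $b\delta$, over the tree, $c\sim\nu$ and $v\sim\mu$. Given the earlier levels and the node, $p_\ell(v)$ has the same law as $v$. Hence $F$ has $L^2$ norm at most $\bar H^2b\delta$.

Among any three points, at most two can serve as a pivot that puts the other two on a common side. By symmetry, two independent points of a node fall on a common side with probability at most $2/3$. By Markov's inequality, we can therefore fix a tree with
$$\mathbb E_c\int F_c^2\,d\mu\le3\bar H^4b^2\delta^2,\qquad\sum_{R\text{ at level }H}\mu(R)^2\le3(2/3)^H.\tag{4}$$

**Step 2: a regular subtree.** Discard a point $v$ in any of these situations:

1. along its path, $P_{c_v}(R)$ drops by a factor of more than $b$ in one step;
2. along its path, $P_{c_v}(R)$ drops below $b^{-K}$;
3. it reaches a level-$H$ node of mass more than $\omega=18(2/3)^H$.

The first two never occur in case (I). In case (II), a member is present in at most two children of a node, so they remove mass at most $2H/b\le\frac16$ and $2^{H+1}b^{-K}\le\frac16$. The third removes at most $\frac16$, by (4).

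Along the path of a remaining point, each step keeps the weight or divides it by $b$, with at most $K$ divisions. So there is a set $U$ with $\mu(U)\ge q$ whose points share a stopping level $H'$ and a weight sequence $1=\rho_0\ge\dots\ge\rho_{H'}$.

Retain only the nodes that meet $U$. They form a binary tree, since each side has at most one child of the required weight. Order $U$ by putting lower sides before upper sides. Within a node at level $H'<H$, order by $\Psi(x_v,x_p)$, where $p$ is the node's pivot. Break the remaining ties by labels.

**Step 3: a monotone approximation.** Fix a member $c$. Give the root the interval $[\eta,B]$. Cut the interval $J_R$ of a node at its point nearest to $\phi_c(x_p)$. Give the lower piece to the lower child and the upper piece to the upper child.

Let $\lambda_c(R)=\log(\max J_R/\min J_R)$. At the root this is at most $2\Lambda$. Its sum over the descendants of $R$ at any one level is at most $\lambda_c(R)$.

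Let $\phi_c^\ell(v)$ be the projection of $\phi_c(x_v)$ onto $J_{R_\ell(v)}$. The difference $|\phi_c^{\ell+1}(v)-\phi_c^\ell(v)|$ is at most the length $|J_{R_\ell(v)}|$. It is also at most the amount by which $\phi_c(x_v)$ lies on the wrong side of the pivot's value. Consequently:

- in case (I), the difference is at most $e_{c,\ell}(v)$ whenever $e_{c,\ell}(v)<1$;
- in case (II), the difference is zero unless $e_{c,\ell}(v)>\frac12$.

For $v\in U$, let $R=R_{H'}(v)$. If $H'=H$, set $\tilde\phi_c(v)=\min J_R$. Otherwise, let $\tilde\phi_c(v)$ be the projection of $\phi_c(x_p)+\Psi(x_v,x_p)$ onto $J_R$, where $p$ is the pivot of $R$. In both cases $\tilde\phi_c$ is nondecreasing on $U$ and at least $\eta$.

**Step 4: a thinned sample.** Keep the root. Keep each child of a kept level-$\ell$ node independently with probability $\rho_{\ell+1}/\rho_\ell$. Then let $Y$ be a Poisson process with intensity $(m/\rho_{H'})\mu$ on the part of $U$ inside kept level-$H'$ nodes. The number $m$ is chosen below.

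For $u\in U$, let $\mathbb P_u$ be the law of this experiment given that all nodes containing $u$ are kept. The Mecke formula (Last and Penrose, 2017, Theorem 4.1) gives, for $f\ge0$,
$$\mathbb E\sum_{u\in Y}f(u,Y\setminus\{u\})=m\int_U\mathbb E_uf(u,Y)\,d\mu(u).\tag{5}$$

Under $\mathbb P_u$, a level-$\ell$ node is kept with probability $\rho_\ell/\rho_j$, where $j\le\ell$ is the last level at which its path contains $u$. For any $Z_c(R)\ge0$, the upper bound in (3) gives
$$\int_U\frac{Z_{c_u}(R_j(u))}{\rho_j}\,d\mu(u)\le\mathbb E_c\sum_{R\text{ at level }j}Z_c(R).\tag{6}$$
Summing (6) over $j$ gives, for any $f_c\ge0$,
$$\int_U\mathbb E_u\sum_{v\in Y}f_{c_u}(v)\,d\mu(u)\le m\bar H\,\mathbb E_c\int_Uf_c\,d\mu.\tag{7}$$

We now define four events, writing $c=c_u$. Each has $\int_U\mathbb P_u(\text{failure})\,d\mu(u)\le q/8$.

*(E1) The point $u$ is not exceptional in $Y\cup\{u\}$.* List the features of a finite subset of $U$ in order as $x_1,x_2,\dots$, and put $z_i=x_i-x_{i-1}$. Call index $i$ exceptional if $i=1$ or
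$$z_i^\top M_i^{-1}z_i>\tfrac1{16},\qquad M_i=(\eta/B)^2I+\sum_{2\le k<i}z_kz_k^\top.$$
Suppose $k$ indices $i\ge2$ are exceptional. Deleting the other increments from $M_i$ only increases these quadratic forms. Comparing determinants then gives $(17/16)^k\le(1+4kB^2/\eta^2)^d$. So at most $D=O(d\Lambda)$ indices are exceptional. Take $m=8D/q\lesssim d$ and apply (5).

*(E2) Every kept node $R$, at any level $\ell$, has $\lambda_c(R)\le\zeta\rho_\ell$, where $\zeta=16\Lambda\bar H^2/q$.* The failure probability is at most
$$\sum_\ell\sum_{R\text{ at level }\ell}\mathbb P_u(R\text{ is kept})\frac{\lambda_c(R)}{\zeta\rho_\ell}\le\frac{\bar H}{\zeta}\sum_j\frac{\lambda_c(R_j(u))}{\rho_j}.$$
By (6), its integral is at most $2\Lambda\bar H^2/\zeta=q/8$.

*(E3) $\sum_{v\in Y}F_c(v)^2\le24m\bar H^5b^2\delta^2/q$.* This follows from (4), (7) and Markov's inequality.

*(E4) If $H'=H$, then $\sum_{v\in Y}\lambda_c(R_H(v))\le1/100$.* Here $\int_U\lambda_c(R_H(v))\,d\mu(v)\le2\Lambda\omega$. By (7), the integrated failure probability is at most $200m\bar H\Lambda\omega$. This is at most $q/8$ by the choice of $H$.

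Since $\mu(U)\ge q$, there are a point $u$ and an outcome for which all four events hold. Fix them, and drop the subscript $c=c_u$.

**Step 5: extrapolation.** Suppose that the bound in (E3) is at most $(\eta/200\zeta b)^2$. We will derive a contradiction. This gives $\eta\lesssim\sqrt m\,b^2\delta\lesssim d^{1/2+\alpha}\delta$, as required.

By (E1), $u$ has an immediate predecessor in $Y$. Let $t\ge\eta$ be the value of $\tilde\phi$ there. Consider any $v\in Y$ before $u$. Its nodes are kept, and their intervals have left endpoints at most $t$. By (E2),
$$\zeta\rho_j\le1\quad\Longrightarrow\quad|J_{R_j(v)}|\le2\zeta\rho_jt.\tag{8}$$
If $e_j(v)\ge\frac12$, then $\rho_j\le2F(v)\le1/\zeta$. So (8) gives
$$e_j(v)\ge\tfrac12\quad\Longrightarrow\quad|J_{R_j(v)}|\le4\zeta t\,\rho_je_j(v).\tag{9}$$
Since $F(v)<1$, we have $|\phi(x_v)-\phi^0(v)|=o(x_v)$. Adding the differences from Step 3 and using (9) gives
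$$|\phi(x_v)-\phi^{H'}(v)|\le4\zeta tF(v)/\eta.\tag{10}$$

It remains to bound $E(v)=|\phi^{H'}(v)-\tilde\phi(v)|$, which is at most $|J_{R_{H'}(v)}|$. If $H'=H$, then (E4) gives $E(v)\le2t\lambda(R_H(v))$.

If $H'<H$, we are in case (II), and we claim that $E(v)\le16\zeta b\,tF(v)/\eta$. When $e_{H'}(v)\ge\frac12$, this follows from (9). Otherwise the clip in (II) is inactive, because $|\Psi(x_v,x_p)|\le\frac12$. Then
$$E(v)\le e_{H'}(v)\le F(v)/\rho_{H'}.$$
This proves the claim if $H'=0$. If $H'\ge1$, put $j=H'-1$. Since $\rho_{H'}\ge\rho_j/b$ and $\max\{1,t\}\le t/\eta$, it also proves the claim if $16\zeta\rho_j\max\{1,t\}>1$.

In the remaining case, (8) gives $|J_{R_j(v)}|\le2\zeta\rho_jt\le\frac18$. Let $p'=p_j(v)$, and suppose $F(v)<\rho_j/8$. Then the following quantities are all below $\frac18$:

- $o(x_v)$ and $o(x_{p'})$;
- $e_i(v)$ for $i\le j$;
- $e_i(p')$ for $i<j$.

By Step 3, both $\phi(x_v)$ and $\phi(x_{p'})$ lie within $\frac18$ of $J_{R_j(v)}$, so they differ by at most $\frac38$. But $v$ did not stop at level $j$, so $|\Psi(x_v,x_{p'})|>\frac12$. This forces $e_j(v)>\frac18$, which is impossible. Hence $F(v)\ge\rho_j/8$, and $E(v)\le2\zeta\rho_jt\le16\zeta tF(v)$. The claim is proved.

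Combine these bounds with (10), (E3) and (E4). Over the points of $Y$ before $u$, the vector of errors $\phi(x_v)-\tilde\phi(v)$ has Euclidean norm at most $t/10+t/50\le t/8$. On those points $\tilde\phi$ is nondecreasing with values in $[\eta,t]$. So the increments of $\phi$ along them have Euclidean norm at most $(t-\eta)+t/4$.

Let $i$ be the index of $u$. Since $\|\nabla\phi\|\le B$, event (E1) and Cauchy–Schwarz give
$$|\phi(x_i)-\phi(x_{i-1})|\le\tfrac14\sqrt{\nabla\phi^\top M_i\nabla\phi}\le\tfrac14\big(\eta+(t-\eta)+t/4\big)=\tfrac5{16}t.$$
Also $\phi(x_{i-1})\ge\frac78t$. Therefore $\phi_{c_u}(x_u)>0$, which is the desired contradiction. ∎

### A.3 PROOF OF PROPOSITION 1(a)

Let $\bar G=\mathbb E_\nu G_c$ and $e_c=|G_c-\bar G|$, so that $\|e\|_*=\epsilon$. The product coupling shows that some member, indexed by $0$, has $\|G_0-\bar G\|_{L^2(\mu\otimes\mu)}\le\epsilon$. Fix $\eta\in[1/N,1]$, and put $\beta=\sqrt d\,(\epsilon+1/N)/\eta$.

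Let $T$ be a set of members of mass $p\ge1/N$. We first show that independent draws $i,k$ from $T$ satisfy
$$\mathbb P\big(G_0(x_i,x_k)\le0,\ G_i(x_i,x_k)>\eta\big)\lesssim\beta/p.\tag{11}$$

Condition on $T$. Then $\|e\|_*\le2\epsilon/p$ and $\|G_0-\bar G\|_{L^2}\le\epsilon/p$. Fix $x'=x_k$. If $g_c(s_c)=\eta$ for some $s_c$, which is then at least $\eta/L$, let $\phi_c(x)=1-\theta_c^\top(x-x')/s_c$. Otherwise let $\phi_c\equiv1$.

By (2), hypothesis (I) of Lemma 3 holds with $\Psi=-\bar G$ and errors $8e_c/\eta$. Apply the lemma, with $1$ in place of its parameter $\eta$, to
$$W=\{(c,x_c):G_0(x_c,x')\le0,\ G_c(x_c,x')>\eta\}.$$
For every member $c$ and every $v\in W$, (2) gives $o_c(x_v)\le8|G_c-G_0|(x_v,x')/\eta$. So the average of $\epsilon_0$ over $x'$ is at most $24\epsilon/(p\eta)$. This proves (11).

Now rank the members by $\theta_0^\top x_c$. Let $T_p$ and $B_p$ be the top and bottom fractions $p$. For $p,q\in\{1,\frac12,\frac14,\dots\}$ with $p,q\ge1/N$, draw independently
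$$i\in T_p\setminus T_{p/2},\qquad k\in T_{p/2},\qquad j\in B_q\setminus B_{q/2},\qquad l\in B_{q/2}.$$

By (11), the events $G_i(x_i,x_k)>\eta$ and $G_l(x_l,x_j)>\eta$ have probabilities $\lesssim\beta/p$ and $\lesssim\beta/q$. By Cauchy–Schwarz under the product coupling, $e_i(x_k,x_j)$ and $e_l(x_k,x_j)$ each have mean at most $3\epsilon/(pq)$. So the event $|G_i-G_l|(x_k,x_j)>\eta$ has probability at most $6\beta/(pq)$.

Outside these three events, condition (1) and the optimality of $x_i$ for $\theta_i$ and of $x_l$ for $\theta_l$ give
$$G_i(x_i,x_j)\le4G_i(x_i,x_k)+G_i(x_k,x_j)\le5\eta+G_l(x_k,x_j)\le5\eta+G_l(x_l,x_j)\le6\eta.$$

The set from which $(i,j)$ was drawn has mass $pq/4$ under $\nu\otimes\nu$. These $O(\Lambda^2)$ sets cover all but mass $2/N$. Hence $\mathbb P(G_i(x_i,x_j)>6\eta)\lesssim\beta$ for independent $i,j\sim\nu$. Integrating over $\eta\in[1/N,1]$ completes the proof. ∎

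### A.4 PROOF OF PROPOSITION 1(b)

**The clipped link.** We first prove the bound when $G_c(x,x')=\mathrm{clip}(\theta_c^\top(x-x'))$ and $\|\theta_c\|\le NL$. Define $\bar G$, $e_c$ and $G_0$ as in A.3, and put
$$\epsilon(x')^2=\mathbb E_c\int(G_c-G_0)^2(x_v,x')\,d\mu(v).$$
Then $\int\epsilon(x_v)\,d\mu(v)\le2\epsilon$.

Fix $x'$ and $\eta\in[1/N,1]$. Let $W=\{(c,x):G_c(x,x')>G_0(x,x')+\eta\}$. We claim that
$$\eta\,\mu(W)\lesssim d^{1/2+\alpha}\big(\epsilon+\epsilon(x')\big)+1/N.\tag{12}$$
This suffices. Indeed, $\iint G_0\,d\mu\,d\mu=0$ by antisymmetry and $G_c-G_0\le2$, so integrating (12) over $\eta$ and $x'$ gives the bound on $\mathrm{Adv}$.

Put $a(x)=\theta_0^\top(x-x')$. On $W$ we have $a(x)<1-\eta$. Split $W$ into a saturated part, where $a(x)\le-1$, and four parts on which $a(x)$ lies in a subinterval of $(-1,1]$ of length $\frac12$.

*The saturated part.* Take $\phi_c(x)=\eta-1-\theta_c^\top(x-x')$ and $\Psi=-\bar G$. Hypothesis (II) holds, and $\phi_c(x)<0$ at the marked points of this part. At each of its points $v$ and for every member $c$, we have $o_c(x_v)\le|G_c-G_0|(x_v,x')$. So $\epsilon_0\le\epsilon(x')$, and Lemma 3 gives (12) for this part.

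*An unsaturated part.* We may assume its mass is at least $1/N$. Let $W'$ be the subset given by Lemma 2, and let $\Delta=\mu(W')$. Draw $4d$ independent pairs $(u_k,v_k)$ from $\mu(\cdot\mid W')^{\otimes2}$. Put $z_k=x_{u_k}-x_{v_k}$, $c=c_{u_1}$ and $w=\theta_c-\theta_0$.

The leverage scores of the $z_k$ sum to at most $d$. By symmetry, that of $z_1$ is at most $\frac12$ with probability at least $\frac12$. On that event,
$$(w^\top z_1)^2\le\sum_{k\ge2}(w^\top z_k)^2.$$

Since $w^\top(x_{u_1}-x')>\eta$, either $w^\top(x_{v_1}-x')\ge\eta/2$ or $w^\top z_1\ge\eta/2$. In the first case, $(G_c-G_0)(x_{v_1},x')\ge\eta/2$. For the second, note that $|\theta_0^\top z_k|\le\frac12$, so $|G_c-G_0|(x_{u_k},x_{v_k})\ge\min\{\frac12,|w^\top z_k|\}$. Thus, with probability at least $\frac12$,
$$(G_c-G_0)^2(x_{v_1},x')+\sum_{k\ge2}(G_c-G_0)^2(x_{u_k},x_{v_k})\ge\eta^2/4.$$

The member $c$ is independent of all the points in this display. By Lemma 2 and the triangle inequality through $\bar G$, the left side has mean at most $\big(\epsilon(x')^2+4d\cdot9\epsilon^2\big)/\Delta^2$. This proves (12).

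**Concave links.** For $\beta\in(0,L)$, let $s_\beta=\sup\{t\in[0,2]:g'(t)>\beta\}$, where $g'$ is the right derivative and $\sup\emptyset=0$. Let $G^\beta_c(x,x')$ be the projection of $\theta_c^\top(x-x')$ onto $[-s_\beta,s_\beta]$. Since $g'$ is nonincreasing,
$$G_c=\int_0^LG_c^\beta\,d\beta,\qquad\int_0^Ls_\beta\,d\beta=g(2)\le\tfrac12.$$

For two members, the differences $G_c^\beta-G_{c'}^\beta$ at a given pair of points have a common sign, and their size is nonincreasing in $\beta$. So $|G_c-G_{c'}|\ge\beta|G_c^\beta-G_{c'}^\beta|$, and therefore $\mathrm{Var}(G_c^\beta)\le\mathrm{Var}(G_c)/\beta^2$.

If $s_\beta\ge1/(NL)$, apply the clipped case to $\theta_c/s_\beta$. Layer $\beta$ then contributes $\lesssim d^{1/2+\alpha}(\epsilon/\beta+s_\beta/N)$ to $\mathrm{Adv}$. The layers with $\beta<1/N$ or $s_\beta<1/(NL)$ contribute at most $3/N$ in total. Integrating over $\beta\in[1/N,L]$ completes the proof. ∎

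### A.5 PROOF OF THEOREM 1

Condition on the history and on $s_n$, and let $x^*$ be the optimal trajectory under a fixed tie-breaking rule. Take as members the possible values $c$ of $(\tilde r,x^*)$, with their posterior law. For each member, define:

- $x_c$, its trajectory;
- $\theta_c$, any value of $r$ that produces $c$;
- $g_c=\mathbb E[g_n\mid\tilde r]$, which is admissible by Lemma 1.

Proposition 1(a) applies to this population. Two parameters with the same rounding differ by at most $1/(2LN)$. Hence $G_c(x,x')$ is within $1/N$ of $\mathbb E[y_n\mid\tilde r,x,x']$.

Pinsker's inequality bounds the information under any coupling from below by twice the expected variance of this conditional mean. Since $Q_n$ maximizes information, $\epsilon\le\sqrt{I_n/2}+1/N$.

The expected regret of the iteration is $\mathbb E\,g_n(M(r))$, where $M(\theta)=\max_x\theta^\top(x-x')$, the maximum is over the available trajectories, and $x'$ is an independent copy of $x^*$. The function $M$ is $2$-Lipschitz. So
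$$\mathbb E\,g_n(M(r))\le\mathbb E\,g_c(M(\tilde r))+\tfrac1{2N}\le\mathrm{Adv}+\tfrac1N\lesssim\sqrt d\,\big(\sqrt{I_n}+1/N\big).$$
By the chain rule, $\sum_n\mathbb EI_n$ is at most the entropy of $\tilde r$, which is at most $d\log(12LN)$. Cauchy–Schwarz gives the Bayesian bound.

For the second claim we use minimax duality, as in Bubeck et al. (2015). The agent has finitely many deterministic strategies. With deterministic dynamics, expected regret is linear in its mixed strategy. So the minimax regret equals the supremum of the optimal Bayesian regret over finitely supported priors, which we have just bounded. ∎

### A.6 PROOF OF THEOREM 2

**Existence of the equilibrium.** The set of couplings of $\nu$ varies continuously with $\nu$. Its graph is closed, and if $\nu'\ge(1-t)\nu$, then $(1-t)Q$ extends to a coupling of $\nu'$ for every coupling $Q$ of $\nu$. By Berge's theorem, the two maximizations in Step 3 of Algorithm 2 define a correspondence with closed graph and nonempty convex values. Kakutani's theorem gives a fixed point.

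**Value of the equilibrium.** Form a population from $\nu$, with $P_c=\underline P_{\pi_c}$. A mean squared error is at least the variance, and $Q$ is a maximizer, so $\mathbb E_\nu\mathrm{err}_Q\ge\epsilon^2$. Proposition 1(b) gives $\mathrm{Adv}\le\Gamma(\epsilon+1/N)$ with $1\le\Gamma\lesssim d^{(1+\alpha)/2}$. Write $m_n=\mathbb E_\nu\mathrm{miss}(\pi_c)$. Then
$$\max\mathrm{score}=\mathbb E_\nu\,\mathrm{score}\le m_n+\Gamma(\epsilon+1/N)-\sqrt N\epsilon^2\le m_n+2\Gamma^2/\sqrt N.\tag{13}$$

**Transitions.** The Bernoulli divergence satisfies $\mathrm{kl}(\hat p,p)\ge(\sqrt{\hat p}-\sqrt p)^2$. Chernoff's bound and a union bound show that, with probability at least $1-1/N$, every transition and every count $k\le2hN$ satisfy $|\sqrt{\hat p}-\sqrt p|\le\sqrt{\iota/k}$. Call an iteration *valid* if these inequalities hold at its start. Invalid iterations contribute at most $1$ to the expected regret.

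In a valid iteration, $\underline p\le p$ and $p-\underline p\le4\sqrt{p\iota/k}$. So a step from a pair with count $k$ loses mass at most $\min\{1,4\sqrt{S\iota/k}\}$. Therefore $m_n$ is at most the expected sum of these losses along the executed trajectories.

Each state-action pair has at most $4h$ visits in iterations that begin with $k<2h$. At each later visit, the running count is at most $2k$. Summing over visits and applying Cauchy–Schwarz gives
$$\mathbb E\sum_{n\text{ valid}}m_n\le4hSA+16S\sqrt{AhN\iota}.\tag{14}$$

**Estimation.** Exponential weights with rate $\frac12$ has square-loss regret at most $2\log|\Theta|$ when predictions and outcomes lie in an interval of length one (Cesa-Bianchi and Lugosi, 2006, Section 3.3). Since $|G_{\tilde r}-G_r|\le1/N$, taking expectations gives
$$\mathbb E\sum_n(\hat G_n-G_{\tilde r})^2(x_{n1},x_{n2})\le4\log|\Theta|+4\lesssim d.\tag{15}$$
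In a valid iteration, $\underline P_\pi$ is dominated by the true trajectory law. So $\mathrm{err}_Q(\tilde r)$ is at most the conditional mean of the $n$-th term of (15).

**Regret.** In a valid iteration, any deterministic policy $\pi$ beats $\bar\pi_n$ by at most
$$\mathbb E_{a\sim\nu}\iint G_{\tilde r}\,d\underline P_\pi\,d\underline P_{\pi_a}+\mathrm{miss}(\pi)+m_n+\tfrac1N=\mathrm{score}(\tilde r,\pi)+\sqrt N\,\mathrm{err}_Q(\tilde r)+m_n+\tfrac1N.$$
A best response can be taken deterministic. Sum over $n$ and use (13)–(15).

If $N\ge hA$, then $hSA\le S\sqrt{AhN}$, and the stated bound follows. If $N<hA$, the stated bound exceeds $N$ and holds trivially. When $p$ is known, $m_n=0$. ∎

## B PROOFS OF THE LOWER BOUNDS

**Part (a).** Take one state, two actions and $h=d$. Let the features be the action sequence, viewed in $\{\pm1/\sqrt d\}^d$. Draw $r$ uniformly from $\{\pm\delta\}^d$, where $\delta=\sqrt{d/N}/(16L)$. All utility gaps are at most $1/(4L)$. In this range, $g_{\rm BT}$ has slope between $L/2$ and $L$, and preference probabilities lie in $[\frac14,\frac34]$.

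Flipping one coordinate of $r$ changes a preference probability by at most $1/(4\sqrt N)$. The two laws of the history therefore have divergence at most $1/3$ and total variation distance below $\frac12$. So each coordinate of each trajectory is wrong with probability at least $\frac14$. A wrong coordinate costs at least $(L/2)(2\delta/\sqrt d)=1/(16\sqrt N)$. Summing gives $d\sqrt N/64$.

**Part (b).** Let $N=M^3$ with $M$ divisible by $4$, and let $h=1$. Present the start states $s=1,\dots,M$ in order, each for $M^2$ iterations. Draw $(s^*,v^*)$ uniformly from $\{1,\dots,M\}^2$. In state $s$, a default action has utility $0$, and action $v\in\{1,\dots,M\}$ has utility
$$1-2(v-v^*)^2-4M^2v(s-s^*)^2.$$

These utilities are integers, and they are linear in $(1,v^*,v^{*2},s^*,s^{*2})$. Use the link $\frac12\mathrm{clip}$, so that comparisons are noiseless apart from ties. After normalization, $L=N^{O(1)}$.

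If $s\ne s^*$, the ranking is always default $\succ1\succ2\succ\cdots$. If $s=s^*$, then $v^*$ is best and the default is second.

With probability $\frac12$ we have $s^*\le M/2$. In that case, consider the phase with start state $s^*$. As long as every duel in this phase contains the default and avoids $v^*$, all parameters with a later special state have maximal likelihood. Each parameter then has posterior probability at most $2/M^2$. So a draw is non-default with probability at most $2/M$, and equals $v^*$ with probability at most $2/M^2$.

With independent draws, this situation ends with probability at most $8/M^2$ per iteration. It therefore lasts for $M^2/16$ iterations with probability at least $\frac12$, and each of them has regret at least $\frac14$. The Bayesian regret is at least $M^2/256$.

**Part (c).** Use the features of part (a), draw $r$ uniformly from $\{\pm1/\sqrt d\}^d$, and take
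$$g(t)=\mathrm{sign}(t)\min\{\tfrac12,\,2(|t|-\tfrac12)_+\}.$$
While all executed trajectories have $|r^\top x|\le\frac14$, the labels are fair coins and each trajectory has regret $\frac12$. Run the algorithm on fair coins. Hoeffding's inequality shows that this condition ever fails with probability at most $4Ne^{-d/32}\le\frac12$. Until it fails, this run can be coupled with the real one. So the expected regret is at least $N/4$.

**Part (d).** One action leads to the features $(0,1)$. The other leads to $(1,0)$ or $(-1,0)$ with equal probability. Let $r=(\frac23,\pm\frac13)$. The sign decides which action has the higher expected utility, by a gap of $\frac13$.

Both signs rank the three outcomes in the same order, with gaps at least $\frac13$. Their label distributions therefore differ by at most $e^{-4L/3}$ in total variation. For $N\le e^{4L/3}/2$, the two laws of the history differ by at most $\frac12$. Under a uniformly random sign, each chosen action is wrong with probability at least $\frac14$. The utility regret, averaged over the two policies, is at least $N/12$. ∎
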